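# Screen-Then-Retest: Dominating Uniform Sampling on Every Instance with Half the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether an adaptive experiment can outperform uniform sampling on every instance at a fixed, finite budget. Earlier answers compare error exponents, which do not order the actual probabilities. For $K$ Gaussian arms with a common variance, we prove exact comparisons with the design that samples each arm $n$ times. For large $K$, a two-stage design, *Screen-Then-Retest* (STR), is at least as likely to recommend an arm above the target, for every mean vector and every target, and strictly more likely in all nontrivial cases. It uses $(1+o(1))K(\lfloor n/2\rfloor+1)$ observations, and a lower bound shows that this is optimal to first order. The remaining budget can be given to an arbitrary algorithm without losing the guarantee. Uniform sampling is inadmissible for best-arm identification and simple regret whenever $K\ge3$ and $n\ge14$, and admissible when $K=2$ or $n\le2$. For posterior success the answer is the opposite: every uniform improvement also increases the probability of a false certificate.

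## 1 Introduction

We consider an experimenter who has a limited budget, compares $K$ candidates, and then recommends one. The default is to sample them equally and recommend the highest sample mean (Bechhofer, 1954). Adaptive allocation can do much better on some instances and worse on others. Since the instance is unknown, a basic question is whether adaptivity can be guaranteed to help at the budget actually available, and how many observations it can save under such a guarantee.

Existing guarantees for fixed-budget pure exploration do not answer this question. They bound error probabilities through instance-dependent complexities (Audibert et al., 2010; Karnin et al., 2013). Our starting point is the work of Li et al. (2026), whose Halve-Then-Greedy algorithm (HTG) seeks posterior evidence that some arm exceeds a target. Its complexity never exceeds that of uniform sampling. The authors point out, however, that this does not order the failure probabilities, and uniform sampling leads at small budgets in one of their experiments.

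The closest result is due to Imbens, Qin and Wager (2025). Answering an open problem of Qin (2022), they show that for $K\ge3$ certain elimination designs have a better *error exponent* than uniform sampling on every Gaussian instance with a unique best arm. That comparison fixes the instance and lets the budget grow. At any given budget it leaves some instances uncontrolled, and on these the loss can be almost total (Section 6.1). To our knowledge, it has remained open whether uniform sampling is admissible in the ordinary, finite-sample sense.

We show that it is not, and we determine how much of its budget is redundant when there are many arms. STR (Section 3) stochastically dominates uniform sampling with about half the observations, and three arms suffice for inadmissibility (Section 4). No design can save more than half (Section 5). Finally, we return to the certification problem of Li et al. and show that it permits no such free improvement (Section 6).

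## 2 Problem Formulation

There are $K\ge2$ arms with unknown means $\mu\in\mathbb R^K$. The observations $X_{i,s}\sim\mathcal N(\mu_i,\sigma^2)$ are independent. Write $Y_{i,r}=\sum_{s\le r}X_{i,s}$ and $\mu_\star=\max_i\mu_i$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

A *design with budget $T$* selects arms sequentially, using past observations and internal randomization. It takes at most $T$ observations **on every sample path** and outputs an arm $J$. Let $N_i$ be its final count for arm $i$. Uniform sampling, denoted $\mathrm U_n$, has budget $Kn$ and outputs $\arg\max_iY_{i,n}$.

A design $\mathcal A$ *dominates* $\mathrm U_n$ if

$$
\mathbb P^{\mathcal A}_\mu(\mu_J>\tau)\ \ge\ \mathbb P^{\mathrm U_n}_\mu(\mu_J>\tau)
\qquad\text{for all }\mu\in\mathbb R^K,\ \tau\in\mathbb R. \tag{1}
$$

It *strictly dominates* if the inequality is strict whenever $\min_i\mu_i\le\tau<\mu_\star$. For other targets, both sides are zero or both are one.

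Dominance implies that the expected loss is no larger for every loss that is nondecreasing in $\mu_\star-\mu_J$. This covers good-arm identification at every threshold, the *misidentification probability* $\mathbb P_\mu(\mu_J<\mu_\star)$, and the *simple regret* $\mathbb E_\mu[\mu_\star-\mu_J]$. It also covers the average of each criterion under any prior.

Let $T^\star(K,n)$ be the smallest budget of a design that dominates $\mathrm U_n$. We call $\mathrm U_n$ *inadmissible* for a criterion if some design with budget $Kn$ is no worse at every $\mu$ and better at some $\mu$.

## 3 Screen-Then-Retest

For large $K$, put

$$
\ell=\log K,\qquad \eta=\ell^{-1/2},\qquad L=\lceil\ell^4\rceil,\qquad m=2\lceil K/\ell^9\rceil .
$$

> **Algorithm 1: Screen-Then-Retest (STR)**
>
> 1. Sample every arm $n_1=\lceil(\tfrac12+\eta)n\rceil$ times.
> 2. Let $S$ be the set of the $m$ arms with the largest sample means.
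> 3. Take $L^2n$ new observations from each arm in $S$.
> 4. Output the arm in $S$ with the largest mean of new observations.

STR uses only ranks, so it needs neither $\sigma$ nor the target. If $\eta n\le\frac12$, then $n_1=\lfloor n/2\rfloor+1$. Otherwise $n_1\le n/2+3\eta n$. The second stage costs $O(Kn/\ell)$. Hence, uniformly in $n$, the budget is

$$
T_{\mathrm{STR}}=\bigl(1+O(1/\sqrt{\log K})\bigr)\,K\bigl(\lfloor n/2\rfloor+1\bigr). \tag{2}
$$

**Why this structure?** Uniform sampling errs when one competitor overtakes the best arm, and the two sample means can each cover half of the gap. Screening errs only when $m$ competitors overtake it. Moving that many competitors is too unlikely, so the best arm must fall by almost the whole gap. This doubles the exponent per observation, an effect already present in the bounds of Imbens et al. (2025).

The other parameters control the instances that exponents do not see. The shortlist has $K^{1-o(1)}$ arms, so an arm with any appreciable chance under uniform sampling is almost always retained. It also has $o(K)$ arms, so a much more precise second stage is affordable.

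## 4 Finite-Budget Guarantees

### 4.1 Dominance with half the budget

**Theorem 1 (Finite-budget dominance).** *There is a universal constant $K_0$ such that, for all $K\ge K_0$ and $n\ge1$, STR strictly dominates $\mathrm U_n$.*

The proof is in Appendix B. The comparison (1) has no error term and requires no separation between the means.

For $n\ge3$, STR leaves part of the budget $T=Kn$ unused. Let $\mathcal A$ be any design with budget $\lfloor T/5\rfloor$, and put $d=\lfloor T/50\rfloor$. Run STR to obtain an arm $I$. Independently, run $\mathcal A$ on a uniformly random relabeling of the arms to obtain $I'$. Take $d$ new observations from each of $I$ and $I'$. Output $I'$ if its new sample mean exceeds that of $I$ by more than $2\sigma\ell\sqrt{2/d}$, and output $I$ otherwise.

**Theorem 2 (Safeguarding an arbitrary algorithm).** *For $K\ge K_0$, $n\ge3$ and every $\mathcal A$, this design has budget $Kn$ and strictly dominates $\mathrm U_n$. Moreover, for all $\mu$ and $x>0$,*

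$$
\mathbb P_\mu(\mu_J\le\mu_{I'}-x)\le\Phi\Bigl(2\log K-\frac{x}{\sigma}\sqrt{d/2}\Bigr).
$$

The proof is in Appendix B.5. Up to the displayed term and a constant factor in the budget, the guarantees of an aggressive method such as sequential halving are therefore compatible with never doing worse than uniform sampling.

### 4.2 Three arms suffice for inadmissibility

For small $K$ we use a design that departs from uniform sampling only when two close leaders are far ahead of the rest. Let $\bar X_i=Y_{i,n-2}/(n-2)$ and fix $c\ge2$.

> **Algorithm 2: Late reallocation**
>
> 1. Sample every arm $n-2$ times.
> 2. If two arms $a,b$ satisfy $|\bar X_a-\bar X_b|\le\sigma$ and $\frac12(\bar X_a+\bar X_b)\ge\max_{i\ne a,b}\bar X_i+c\sigma$, sample each of them $K$ more times and output the one with the larger total.
> 3. Otherwise, sample every arm twice more and output the one with the largest total.

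This design always takes exactly $Kn$ observations.

**Theorem 3 (Inadmissibility of uniform sampling).** *Let $K\ge3$ and $n\ge14$. For a suitable $c=c(K,n)$, Algorithm 2 has strictly smaller misidentification probability and strictly smaller simple regret than $\mathrm U_n$ at every nonconstant $\mu$. If $K\ge64$ and $n\ge50$, it also strictly dominates $\mathrm U_n$.*

The proof is in Appendix C.

### 4.3 Interpretation and proof ideas

**Near ties.** When all means are close, every symmetric design picks each arm with probability close to $1/K$. The difference between two designs can then be arbitrarily small, so separate concentration bounds cannot determine its sign. The same problem occurs inside every cluster of nearly equal means.

**Proof ideas.** For Theorem 1 we compare derivatives. Let $A$ be the set of arms above the target. Lower all means in $A$ together until the smallest ties the next arm, and then raise them back. At the tie, (1) holds by induction on the number of distinct means. It is therefore enough to show that, whenever the two designs select $A$ with equal probability, the probability under STR increases faster.

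Gaussian isoperimetry gives such a derivative bound if the outcome is still uncertain after the shortlist has been chosen. The main step shows that this is so at every point of equality. It rests on an inequality, valid for all mean vectors, between the probability that screening discards all of $A$ and the probability that uniform sampling misses $A$.

For Theorem 3 we run both designs on the same observations and compute the net probability moved between each pair of arms. Exchanging two arms' observations shows that, for bounded gaps, both the gain and the loss scale with the gap between them. A large $c$ makes the gain prevail. Large gaps are handled by a change of measure that is uniform in $c$.

## 5 Lower Bounds and Optimality

### 5.1 A finite-budget lower bound

Say that a design *matches* $\mathrm U_n$ if its misidentification probability is no larger on every mean vector with exactly two distinct values. This is implied by dominance, and also by having no larger simple regret at every $\mu$.

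**Theorem 4 (Lower bound and admissibility).**

*(a) Every design with budget $T$ that matches $\mathrm U_n$ satisfies*

$$
T\ge\max\Bigl\{K\bigl(\lfloor n/2\rfloor+1\bigr),\ \frac{K^2n}{2(K-1)}\Bigr\}.
$$

*(b) If $K=2$ or $n\le2$, a design with budget $Kn$ that matches $\mathrm U_n$ has the same output distribution as $\mathrm U_n$ at every $\mu$.*

*(c) If $K=3$, the same conclusion holds for a design with budget $3n$ that dominates $\mathrm U_n$.*

The proof is in Appendix D. Part (c) shows that, for three arms, Theorem 3 cannot be extended to all targets at once.

**Proof idea.** Any vector of sample counts that can occur when all means are equal can also occur when they are far apart, at a computable likelihood cost. Letting the gaps grow at a fixed budget turns the comparison with uniform sampling into constraints on the counts along almost every path.

### 5.2 Comparison with the upper bound

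Theorem 1, equation (2) and Theorem 4 give the following.

**Corollary 1 (The minimal dominating budget).** *As $K\to\infty$, uniformly in $n\ge1$,*

$$
T^\star(K,n)=\bigl(1+O(1/\sqrt{\log K})\bigr)\,K\bigl(\lfloor n/2\rfloor+1\bigr).
$$

*For all sufficiently large $K$, uniform sampling is inadmissible for misidentification probability, and for simple regret, if and only if $n\ge3$.*

The lower bound allows fully sequential designs and uses only two-valued instances. To first order, two stages are therefore as good as unlimited adaptivity, and dominance for all targets costs no more than matching on those instances.

## 6 Connections and Comparisons

### 6.1 Error exponents

Consider the design that samples every arm $0.8n$ times and spends the rest of the budget $Kn$ on the two leaders. By Imbens et al. (2025, Example 1), for $K\ge3$ its exponent is strictly better than that of uniform sampling on every instance with a unique best arm.

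Now take $\mu=(\Delta,0,\dots,0)$ with $\Delta=1.05\,\sigma\sqrt{2\ell/n}$, and let $K\to\infty$. The two largest of $K-1$ standard normal variables are both $(1+o_{\mathbb P}(1))\sqrt{2\ell}$. Since $1.05>1>1.05\sqrt{0.8}$, uniform sampling is correct with probability tending to one, while the adaptive design is correct with probability tending to zero. This holds however large $n$ is. A better exponent on every instance thus gives no protection of the kind in (1).

### 6.2 Posterior success

Li et al. (2026) declare success when some arm has posterior probability at least $1-\delta$ of a positive mean, under a common Gaussian prior. For uniform sampling this event has the form

$$
\mathrm{Succ}^{\mathrm U}=\{\max_iY_{i,n}\ge b\},
$$

where $b$ depends on $n$, $\sigma$, $\delta$ and the prior. We compare it with an arbitrary design and an arbitrary rule for declaring success.

**Theorem 5 (Admissibility for certification).** *Consider a design with budget $Kn$ and any event $\mathrm{Succ}$ determined by its history. Suppose that $\mathbb P_\mu(\mathrm{Succ})\ge\mathbb P_\mu(\mathrm{Succ}^{\mathrm U})$ whenever one mean is positive and the others are negative. Then, almost surely, the design fails only when $N_1=\dots=N_K=n$. Moreover, the two success probabilities are either equal at every $\mu$, or strictly ordered at every $\mu$, including those with no positive arm.*

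The proof is in Appendix E, which also shows that HTG has lower success probability than uniform sampling on some one-positive-arm instance at every budget $Kn$ at which it runs its halving phase. By the theorem, any design that avoids such a loss and improves anywhere must issue more false certificates.

## 7 Discussion

For selection among many Gaussian arms, asymptotically half of the uniform budget can be removed without harming any instance, and no more. For certification against a known threshold, no gain is free.

These results identify what is possible, and the designs are not tuned for practice. The constant $K_0$ produced by the proof is very large, and the improvement established for Algorithm 2 is small. We have not determined the optimal saving for fixed $K$, or admissibility when $K$ is small and $3\le n\le13$. Unequal variances and non-Gaussian observations also remain open.

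# Appendix

## A Related Work

**Fixed-budget exponents.** Komiyama et al. (2022, 2025) study minimax error exponents. Degenne (2023) and Goldberger (2026) show that no algorithm attains the best static exponent on all instances, the latter for every $K\ge3$. With two arms, the exponent of uniform sampling cannot be uniformly improved for equal-variance Gaussian rewards (Kaufmann et al., 2016) or Bernoulli rewards (Wang et al., 2024). Imbens et al. (2025) obtain a uniform improvement for $K\ge3$. Their sufficient first-stage fraction tends to $1/2$ as the number of retained arms grows, so that constant originates with them at the exponent scale. Our contribution is the exact comparison and its matching converse.

**Ranking and selection.** Given balanced data, selecting the largest sample mean is optimal among symmetric rules (Bahadur and Goodman, 1952; Eaton, 1967). Our theorems concern the allocation. Two-stage screening is classical and has been studied under an indifference-zone requirement (Tamhane and Bechhofer, 1977), so we claim no novelty for the form of STR. For Bernoulli arms, Bechhofer and Kulkarni (1982) reproduce the single-stage probability of correct selection by stopping once the winner is determined. That argument needs bounded observations.

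**Techniques.** Exchanging two arms' observations is a standard device in selection theory; see Levin and Robbins (1981). Proving admissibility through distant alternatives goes back to Birnbaum (1955) and Stein (1956). Appendices D and E apply their idea to adaptive sample counts.

## B Proofs of the Dominance Guarantees

Throughout this appendix, $K$ exceeds a sufficiently large universal constant. All asymptotic notation refers to $K\to\infty$ and is uniform in $n$ and $\mu$.

Replace $\mu$ by $\sqrt n\,\mu/\sigma$, and order the arms so that $\mu_1\ge\dots\ge\mu_K$. Uniform sampling, screening and retesting then rank the scores

$$
\mu_i+Z_i,\qquad \sqrt{n_1/n}\,\mu_i+Z_i',\qquad L\mu_i+Z_i'',
$$

respectively, with independent standard normal noises. Let $p_i$ and $q_i$ be the probabilities that $\mathrm U_n$ and STR output $i$, and extend them additively to sets. For $A=[k]$ with $1\le k<K$, write

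$$
p=p(A),\quad q=q(A),\quad w=\min\{p,1-p\},\quad u=\mu_{k+1},\quad \Delta=\mu_1-u .
$$

Let $\psi=\mathbb P(J\in A\mid S)$ under STR, so that $q=\mathbb E\psi$. Let $\partial_A$ denote the derivative as all means in $A$ are raised together.

We use two published results.

- **Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1974). If a set has standard Gaussian measure $\Phi(x)$, its Euclidean $r$-neighborhood has measure at least $\Phi(x+r)$.
- **Sampling without replacement** (Hoeffding, 1963). A hypergeometric variable $H$ with mean $\lambda$ satisfies $\operatorname{Var}H\le\lambda$ and $\mathbb P(H\le\lambda/2)\le e^{-\lambda/8}$.

### B.1 Basic comparisons

**Lemma 1.** *Let $r_i=\sqrt{2\log(1/p_i)}$. For $i\le j$,*

$$
0\le r_j-r_i\le\sqrt2(\mu_i-\mu_j),\qquad
\log\frac{p_i}{p_j}\le\sqrt2(\mu_i-\mu_j)r_j,\qquad
r_j\le\sqrt{2\ell}+\mu_1-\mu_j . \tag{3}
$$

*Moreover,*

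$$
\partial_Ap\le w\sqrt{2\log(K/w)},\qquad
\partial_Aq\ge\tfrac L2\,\mathbb E[\psi(1-\psi)]. \tag{4}
$$

*Proof.* For a unit vector $e$, we have $e\cdot\nabla p_i=p_i\,\mathbb E[e\cdot Z\mid i\text{ wins}]$. By Jensen's inequality, $\exp(s\,\mathbb E[e\cdot Z\mid i\text{ wins}])\le e^{s^2/2}/p_i$ for $s>0$. Taking $s=r_i$ gives $\|\nabla p_i\|\le p_ir_i$. Thus $r_i$ is 1-Lipschitz in $\mu$.

The probability $p_i$ increases in $\mu_i$ and decreases in the other means. Exchanging $\mu_i$ and $\mu_j$ therefore gives the first claim in (3). The second follows from $\log(p_i/p_j)=(r_j^2-r_i^2)/2$. For the third, raise $\mu_j$ to $\mu_1$, after which arm $j$ wins with probability at least $1/K$.

The same monotonicity and Jensen's inequality give

$$
\partial_Ap\le\sum_{i\in A}\frac{\partial p_i}{\partial\mu_i}\le\sum_{i\in A}p_ir_i\le p\sqrt{2\log(K/p)}.
$$

Translation invariance gives $\partial_Ap(A)=\partial_{A^c}p(A^c)$, so this bound also holds with $1-p$ in place of $p$.

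For STR, raising the first-stage scores of $A$ can only add arms of $A$ to $S$ and remove other arms. This cannot decrease $\psi$. It therefore suffices to bound the derivative with $S$ fixed and $0<\psi<1$. Raising the means by $s$ enlarges the set of noise vectors $Z''$ for which $A$ wins to at least its $Ls/\sqrt2$-neighborhood. By isoperimetry and the concavity of $\phi\circ\Phi^{-1}$, the derivative is at least

$$
\frac L{\sqrt2}\,\phi(\Phi^{-1}(\psi))\ge\frac L{\sqrt\pi}\min\{\psi,1-\psi\}\ge\frac L2\psi(1-\psi).\qquad\blacksquare
$$

**Lemma 2.** *Let $k\le k'\le K$. Given $N=|S\cap[k']|$, the count $|S\cap[k]|$ stochastically dominates the number of marked items in $N$ draws without replacement from $k'$ items, of which $k$ are marked. In particular, $\mathbb P(S\cap[k]=\varnothing)\le(1-m/K)^k$.*

*Proof.* Let $s$ be an $m$-set with $j\in s$ and $i\notin s$, where $i<j$. On $\{S=s\}$, arm $j$ has the higher first-stage score. Exchanging the two scores does not decrease their density. Hence $\mathbb P(S=(s\setminus\{j\})\cup\{i\})\ge\mathbb P(S=s)$.

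Let $\mathcal S_x$ be the family of $m$-sets with $N$ elements in $[k']$ and $x$ in $[k]$, and suppose that $\mathcal S_x$ and $\mathcal S_{x+1}$ are nonempty. Take a uniform member of $\mathcal S_x$, and replace a uniform element of it in $[k']\setminus[k]$ by a uniform missing element of $[k]$. By symmetry, the result is uniform on $\mathcal S_{x+1}$. The average of $\mathbb P(S=s)$ over $\mathcal S_x$ is therefore nondecreasing in $x$. This average is proportional to the likelihood ratio with respect to the hypergeometric law, which proves the domination. The last claim is the case $k'=K$. ∎

### B.2 The screening inequality

**Lemma 3.** *Let $v=1-p$ and $\pi=\mathbb P(S\cap A=\varnothing)$.*

*(a) We have $\pi\le9v^2+K^{-1/2}v^{1+\eta}$.*

*(b) If $p\ge K^{-1/2}$, then $\pi\le v/100$.*

*Proof.* If $K-k<m$, then $\pi=0$. Otherwise put $h=m/2$ and translate the means so that $\mu_{k+h}=0$. Let $\alpha=\frac12+\eta$ and $\theta=1/(4\alpha)\in[\frac14,\frac12]$.

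**Step 1: The screening threshold.** Let $\Theta$ be the $h$-th largest of $Z'_{k+1},\dots,Z'_K$. If $S$ misses $A$, at least $h$ arms with nonpositive means outscore every arm of $A$. Since the means in $A$ are nonnegative and $n_1/n\ge\alpha$, this gives $\Theta\ge\max_{i\in A}(\sqrt\alpha\mu_i+Z_i')$. Hence

$$
\pi\le\mathbb Ef(\max\{\Theta,t_0\}),\qquad f(t):=\prod_{i\in A}\Phi(t-\sqrt\alpha\,\mu_i), \tag{5}
$$

where $t_0=2\sqrt{\log(eK/h)}$. We have $t_0\ge7$ and $t_0^2=O(\log\ell)$. For $t\ge t_0$,

$$
\mathbb P(\Theta\ge t)\le\binom Kh e^{-ht^2/2}\le e^{-ht^2/4}. \tag{6}
$$

**Step 2: A comparison for each arm.** Fix $t\ge t_0$, and define $a>0$ by $f(t)=e^{-a^2/2}$. Put $z_i=\sqrt\alpha\mu_i-t$ and $y=\sqrt2t+\sqrt\theta a+2$. Since $f(t)\le\Phi(-z_i)$, we have $z_i\le a$. Also $\mu_i=2\sqrt\theta(z_i+t)$, so

$$
y-\mu_i\ge2+\sqrt\theta(a-2z_i).
$$

We claim that $\Phi(y-\mu_i)\ge\Phi(-z_i)^\theta$ for $i\in A$. For $x\ge0$,

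$$
\Phi(2-x)\ge e^{-x^2/2}\int_{-2}^2\phi(s)\cosh(sx)\,ds\ge0.95\,e^{-x^2/2}. \tag{7}
$$

If $z_i\ge0$, then $y-\mu_i\ge2-\sqrt\theta z_i$, and (7) gives

$$
\Phi(y-\mu_i)\ge\bigl(\tfrac12e^{-z_i^2/2}\bigr)^\theta\ge\Phi(-z_i)^\theta .
$$

If $z_i<0$, then $y-\mu_i\ge2+|z_i|$, and

$$
\Phi(y-\mu_i)\ge1-e^{-2}\Phi(-|z_i|)\ge1-\theta\,\Phi(-|z_i|)\ge\Phi(-z_i)^\theta .
$$

**Step 3: An event on which uniform sampling misses $A$.** Uniform sampling misses $A$ if all scores in $A$ are at most $y$ and one of the arms $k+1,\dots,k+h$ scores above $y$. By Step 2,

$$
v\ge\tfrac12f(t)^\theta\min\{1,h\Phi(-y)\}.
$$

Since $t\ge7$, we have $(y+2)^2\le(\sqrt\theta a+2t)^2\le(1+\eta)\theta a^2+8t^2/\eta$. Apply (7) with $x=y+2$, and use $(2+\eta)\theta\le1/(1+\eta)$, to obtain

$$
v\ge\tfrac13\min\bigl\{f(t)^{1/2},\ h\,f(t)^{1/(1+\eta)}e^{-4t^2/\eta}\bigr\}.
$$

Therefore

$$
f(t)\le9v^2+9h^{-1}e^{8t^2/\eta}v^{1+\eta}.
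$$

By (6), $\mathbb E\exp(8\max\{\Theta,t_0\}^2/\eta)\le e^{8t_0^2/\eta}+1=K^{o(1)}$. Since $h=K^{1-o(1)}$, (5) proves (a).

**Step 4: Part (b).** If $v\le10^{-3}$, then (b) follows from (a). Otherwise it suffices to show that $\pi=o(1)$.

If $\mu_1\ge\sqrt\ell/10$, then (5) and (6) give $\pi\le e^{-ht_0^2/4}+\Phi(t_0-\sqrt\ell/15)=o(1)$.

If $\mu_1<\sqrt\ell/10$, then $p_{k+h}\le1/h$ and (3) give $r_1\ge(0.9-o(1))\sqrt{2\ell}$. Thus $p_1\le K^{-0.8}$, and $p\ge K^{-1/2}$ forces $k\ge K^{0.3}$. Lemma 2 now gives $\pi\le e^{-km/K}=o(1)$. ∎

### B.3 Large gaps

**Lemma 4.** *Suppose $\Delta\ge\ell$, and put $\omega=4\Delta/L$. Under STR,*

$$
\mathbb P(\mu_J<u+\omega)+e^{-4\Delta^2}<1-p .
$$

*In particular, $q>p$.*

*Proof.* Let $v=1-p$, $A'=\{i:\mu_i\ge u+2\omega\}$ and $v'=1-p(A')$. The set $A'$ contains arm 1. By (3), $r_{k+1}\le\sqrt2\Delta$. Hence $v\ge p_{k+1}\ge e^{-\Delta^2}$, and $p_i\le e^{16\Delta^2/L}p_{k+1}$ for $i\notin A'$. Summing this bound, and separately comparing each arm outside $A'$ with arm 1, gives

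$$
v'\le Ke^{16\Delta^2/L}v,\qquad v'\le Ke^{-(\Delta-2\omega)^2/4}\le e^{-\Delta^2/5}.
$$

Lemma 3(a), applied to $A'$, yields

$$
\mathbb P(S\cap A'=\varnothing)\le10(v')^{1+\eta}\le10K\exp\bigl(16\Delta^2/L-\eta\Delta^2/5\bigr)v=o(v),
$$

because $1/L=o(\eta)$ and $\eta\Delta^2\ge\ell^{3/2}$. If $S$ meets $A'$, an arm with mean below $u+\omega$ wins the retest with probability at most $Ke^{-L^2\omega^2/4}=Ke^{-4\Delta^2}$. Finally, $(K+1)e^{-4\Delta^2}=o(v)$. ∎

### B.4 Derivatives near a point of equality

**Lemma 5.** *Suppose $\Delta<\ell$. Then $w\ge e^{-\ell^2}$. If also $|q-p|\le w/2$, then $\partial_Aq-\partial_Ap\ge w$.*

*Proof.* The first claim follows from $p\ge1/K$ and $r_{k+1}\le\sqrt{2\ell}+\ell$. For the second, we show that

$$
\mathbb E[\psi(1-\psi)]\ge\frac{w}{2048\,\ell^2}. \tag{8}
$$

Then (4) gives $\partial_Aq\ge\ell^2w/4096$ and $\partial_Ap\le2\ell w$, which suffices.

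**Step 1: Arms near the target.** Put $\omega=4\sqrt\ell/L$, and define

$$
A'=\{i:\mu_i\ge u+\omega\},\qquad [k']=\{i:\mu_i>u-\omega\},\qquad \rho=k/k' .
$$

Thus $A'\subseteq A$ and $k'>k$. Let $X=|S\cap A|$ and $N=|S\cap[k']|$.

In the retest, a given arm is beaten by some arm at least $\omega$ worse with probability at most $Ke^{-L^2\omega^2/4}=K^{-3}$. If $X\ge1$, the highest retest score in $S\cap[k']$ belongs to $A$ with probability at least $X/N\ge1/K$, since better arms are more likely to have it. Therefore

$$
\psi\ge\tfrac12\ \text{ if }S\cap A'\ne\varnothing,\qquad \psi\ge\frac X{2N}\ \text{ if }N\ge1. \tag{9}
$$

By (3), $p_i\le2p_j$ for $i\in A\setminus A'$ and $j\in[k']\setminus A$, because $r_j\le2\ell$ and $\omega\ell=o(1)$. Consequently,

$$
p(A\setminus A')\le\frac{2\rho}{1-\rho}(1-p). \tag{10}
$$

**Step 2: The case $p\ge2K^{-1/2}$.** We claim that $\psi\ge p/(256\ell^2)$ outside an event of probability at most $(1-p)/4$.

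If $\rho<p/8$, then (10) gives $p(A\setminus A')\le p(1-p)/2$. Hence $p(A')\ge K^{-1/2}$ and $1-p(A')\le2(1-p)$. By Lemma 3(b), $S$ misses $A'$ with probability at most $(1-p)/50$. The claim follows from (9).

If $\rho\ge p/8$, Lemma 3(b) gives $\mathbb P(X=0)\le(1-p)/100$, and Lemma 2 gives

$$
\mathbb P\bigl(\rho N\ge16\ell^2,\ X<\rho N/2\bigr)\le e^{-2\ell^2}\le(1-p)/100 .
$$

Outside these two events, $X/N\ge\rho/(16\ell^2)$. The claim again follows from (9).

Since $\mathbb E[1-\psi]=1-q\ge(1-p)/2$, the claim implies

$$
\mathbb E[\psi(1-\psi)]\ge\frac p{256\ell^2}\cdot\frac{1-p}4,
$$

which gives (8).

**Step 3: The case $p<2K^{-1/2}$.** Here $q\le3p/2<3K^{-1/2}$, whereas Lemma 2 gives $\mathbb P(1\in S)\ge\ell^{-9}$. By (9), $A'$ must be empty, and (10) then gives $p\le2\rho$.

Inequality (9) also gives $q\ge\ell^{-9}/(2k')$, so $mk'/K\to\infty$. Lemma 2, applied to $[k']\subseteq[K]$, shows that $\mathbb P(N\ge256)\ge\frac12$. Using Lemma 2 and (9) again, we get $q\ge\rho/4$. In particular, $\rho\le1/256$.

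Let $\xi=\min\{X/N,1/64\}$, with $\xi=0$ when $N=0$. Given $N$, this is nondecreasing in $X$. We may therefore replace $X$ by the hypergeometric variable of Lemma 2 and then use $\min\{x,1/64\}\ge x-64x^2$. For $N\ge256$, this gives

$$
\mathbb E[\xi\mid N]\ge\rho-64(\rho^2+\rho/N)\ge\rho/2 .
$$

Thus $\mathbb E\xi\ge\rho/4$. By Markov's inequality, $\mathbb P(\psi>\frac12)\le2q\le6\rho$. Since $\psi\ge\xi/2$,

$$
\mathbb E[\psi(1-\psi)]\ge\tfrac14\,\mathbb E[\xi;\psi\le\tfrac12]\ge\tfrac14\Bigl(\frac\rho4-\frac{6\rho}{64}\Bigr)\ge\frac\rho{32}\ge\frac p{64}.
$$

This proves (8). ∎

### B.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We show that $q([k])\ge p([k])$ for every $k$, with strict inequality when $\mu_k>\mu_{k+1}$. We use induction on the number of distinct means.

By symmetry, $q_i-p_i$ is constant on each block of tied arms. This settles the case of constant $\mu$. It also shows that $q([k])-p([k])$ is linear in $k$ across each block. It therefore suffices to treat $A=[k]$ with $g:=\mu_k-\mu_{k+1}>0$.

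For $t\in[0,g]$, let $\mu(t)=\mu-(g-t)\mathbf 1_A$, and let $F(t)$ be the value of $q(A)-p(A)$ at $\mu(t)$. The function $F$ is smooth. The vector $\mu(0)$ has fewer distinct values than $\mu$, so $F(0)\ge0$.

If $F(t)=0$, Lemma 4 shows that $\Delta<\ell$ at $\mu(t)$, and Lemma 5 gives $F'(t)>0$. Hence $F$ is positive immediately to the right of $0$. It has no first zero in $(0,g]$, since its derivative there would be nonpositive. Therefore $F(g)>0$. ∎

*Proof of Theorem 2.* For $n\ge3$, (2) bounds the total budget by $(\frac34+\frac15+\frac1{25}+o(1))Kn\le Kn$.

In normalized units, given $(I,I')$, the design switches to $I'$ with probability $s(\mu_{I'}-\mu_I)$, where

$$
s(x)=\Phi(\kappa x-2\ell),\qquad \kappa=\sqrt{d/(2n)}\in[L,\sqrt K].
$$

This proves the displayed bound in the theorem.

For dominance, consider the auxiliary rule that switches with probability $s(\min\{\mu_{I'}-\mu_I,0\})$. It differs from the actual design only by omitting some switches to a better arm. It therefore suffices to prove strict dominance for its output law $\hat q$, which is symmetric in the arms.

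If $\Delta\ge\ell$, then with $\omega=4\Delta/L$,

$$
1-\hat q(A)\le\mathbb P(\mu_I<u+\omega)+s(-\omega)<1-p
$$

by Lemma 4, since $s(-\omega)\le e^{-4\Delta^2}$.

Now let $\Delta<\ell$, and let $q'$ be the law of $I'$. Along the path $\mu(t)$,

$$
\hat q(A)-q(A)=\sum_{i\in A,\ j\notin A}\bigl[q_jq_i'\,s(0)-q_iq_j'\,s(\mu_j-\mu_i)\bigr]. \tag{11}
$$

Each $q_i$ and $q_i'$ is the probability of an event involving at most $Kn$ observations per arm. The score for $t$ in this Gaussian array has variance at most $K^2$, so their derivatives are at most $K$ in absolute value. On $(-\infty,0]$ we have $s\le e^{-2\ell^2}$ and $s'\le\sqrt Ke^{-2\ell^2}$. Thus (11) and its derivative are $O(K^3e^{-2\ell^2})=o(w)$.

Whenever $\hat q(A)=p$, Lemma 5 therefore applies and shows that $\hat q(A)-p$ has positive derivative along the path. The induction used for Theorem 1 completes the proof. ∎

## C Proof of Inadmissibility

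*Proof of Theorem 3.* Rescale and translate so that $\sigma=1$ and $\mu_i=-\Delta_i$, where $0=\Delta_1\le\dots\le\Delta_K$. Put $\nu=n-2\ge12$.

Run both designs on one array with $\nu+K$ observations per arm. Let $U$ and $D$ be the outputs of $\mathrm U_n$ and Algorithm 2. Let $E_{ab}$ be the event that the pair $\{a,b\}$ satisfies the condition in line 2. These events are disjoint, and $D=U$ outside their union $E$. Implicit constants below depend only on $K$ and $n$, and in particular not on $c$.

**Step 1: Comparing pairs.** We show that, for distinct $a,b\ne1$,

$$
\mathbb P_\mu(E_{ab})\le\mathbb P_\mu(E_{1a})\exp\bigl(-\nu(2\Delta_b-\Delta_a)_+^2/12\bigr). \tag{12}
$$

Let $t=(2\Delta_b-\Delta_a)_+/6\le\Delta_b/3$. Define $\mu'$ and $\mu''$ by changing coordinates $(1,a,b)$ of $\mu$ to

$$
(-\Delta_b,\,-\Delta_a,\,0)\qquad\text{and}\qquad(-t,\,-\Delta_a-t,\,-\Delta_b+2t),
$$

respectively. Symmetry gives $\mathbb P_\mu(E_{ab})=\mathbb P_{\mu'}(E_{1a})$. Adding $(t,t,-2t)$ to these three sample means preserves $E_{1a}$, so $\mathbb P_{\mu''}(E_{1a})\le\mathbb P_\mu(E_{1a})$.

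The log-likelihood ratio of $\mu''$ to $\mu'$ for the first-stage data is

$$
\nu\bigl[(\Delta_b-2t)(\bar X_1-\bar X_b)+t(\bar X_1-\bar X_a)+3t^2\bigr].
$$

On $E_{1a}$ we have $\bar X_1-\bar X_b\ge1$ and $\bar X_1-\bar X_a\ge-1$. Since $\Delta_b-2t\ge t$, the expression is at least $3\nu t^2$. This proves (12).

**Step 2: Arms with large gaps.** For $j\ne1$, define

$$
G_j=\mathbb P(E_{1j},\,U=j)>0,\qquad H_j=\mathbb P(E,\,D=j).
$$

Let $W_i=Y_{i,n}-Y_{i,\nu}\sim\mathcal N(-2\Delta_i,2)$. On $E_{1j}$, we have $U=j$ if $W_j>\nu-2\Delta_j/K$ and $W_i<-2\Delta_j/K$ for all $i\ne j$. These conditions are independent of $E_{1j}$, and Gaussian tail estimates give

$$
G_j\ge\mathbb P(E_{1j})\exp\Bigl(-\frac{K-1}K\Delta_j^2-O(1+\Delta_j)\Bigr). \tag{13}
$$

On $E_{ij}$, the event $D=j$ requires the sum of the $K$ new observations of $j$ to be at least that of $i$ minus $\nu$. Also, $\mathbb P(E_{ij})\le\mathbb P(E_{1j})$ by (12). Thus, for $\Delta_i\le\Delta_j$,

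$$
\mathbb P(E_{ij},D=j)\le\mathbb P(E_{1j})\exp\bigl(-K(\Delta_j-\Delta_i)^2/4+\nu\Delta_j/2\bigr). \tag{14}
$$

This yields three bounds on $\mathbb P(E_{ij},D=j)$.

- If $\Delta_i\le\Delta_j/20$, it is at most $\mathbb P(E_{1j})\exp(-0.225K\Delta_j^2+\nu\Delta_j/2)$, by (14).
- If $\Delta_i\ge\Delta_j$, it is at most $\mathbb P(E_{1j})e^{-\Delta_j^2}$, by (12) with $(a,b)=(j,i)$.
- If $\Delta_j/20<\Delta_i<\Delta_j$, it is at most $\mathbb P(E_{1i})e^{-\Delta_i^2}$, by (12) with $(a,b)=(i,j)$.

For $K\ge3$, both $0.225K$ and $1$ exceed $(K-1)/K$. By (13), there is therefore $R_0=R_0(K,n)>0$ such that, for all $c\ge2$ and $\Delta_j>R_0$,

$$
\mathbb P(E_{ij},D=j)\le\frac1{100K}
\begin{cases}G_i,&\Delta_j/20<\Delta_i<\Delta_j,\\ G_j,&\text{otherwise.}\end{cases} \tag{15}
$$

If $K\ge64$ and $\nu\ge48$, use instead (14) when $\Delta_i\le3\Delta_j/4$, and (12) with $(a,b)=(j,i)$ otherwise. Both give the bound $\mathbb P(E_{1j})\exp(-\Delta_j^2+\nu\Delta_j/2)$. In that case, after increasing $R_0$,

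$$
H_j\le G_j/100\qquad\text{whenever }\Delta_j>R_0. \tag{16}
$$

**Step 3: Arms with bounded gaps.** Put $R_1=20^KR_0$. We show that, for $c$ sufficiently large in terms of $K$ and $n$,

$$
F_{ij}:=\mathbb P(U=j,D=i)-\mathbb P(U=i,D=j)>0\qquad\text{whenever }\Delta_i<\Delta_j\le R_1. \tag{17}
$$

Let $g=\Delta_j-\Delta_i$ and $V=Y_{i,\nu+K}-Y_{j,\nu+K}$. Exchanging rows $i$ and $j$ of the array multiplies its density by $e^{-gV}$. Both designs are symmetric, so

$$
F_{ij}=\mathbb E[1-e^{-gV};\ U=j,\ D=i].
$$

Let $B=E_{ij}\cap\{Y_{j,n}>Y_{i,n},\ V>0\}$. Let $\Lambda$ be the event that $E_{ia}$ holds for some $a$ and $U\notin\{i,a\}$. The events $B$ and $\{U=j,D=i\}$ differ only within $\Lambda$. Hence

$$
F_{ij}\ge\mathbb E[1-e^{-gV};B]-\mathbb E\bigl[|1-e^{-gV}|;\Lambda\bigr]. \tag{18}
$$

The condition $\frac12(\bar X_i+\bar X_j)\ge\max_{a\ne i,j}\bar X_a+c$ is independent of the entrywise differences between rows $i$ and $j$. Its probability is at least

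$$
2^{-K}\,\mathbb P\bigl(\tfrac12(\bar X_i+\bar X_j)\ge c\bigr)\ge e^{-\nu c^2-O(c)}.
$$

The variable $V$ and the other conditions defining $B$ depend only on those differences. The probability that these conditions hold with $V>1$ is a positive continuous function of $g\in[0,R_1]$. Since $1-e^{-g}\ge g/(1+R_1)$, the first term in (18) is at least $g\,e^{-\nu c^2-O(c)}$.

On $\Lambda$, some arm $a$ has $W_a-W_i\ge\nu(c-\frac12)$. Each such difference has mean at most $2R_1$ and variance $4$. Thus $\mathbb P(\Lambda)\le e^{-\nu^2c^2/8+O(c)}$. Moreover, $|1-e^{-gV}|\le g|V|e^{R_1|V|}$, and $|V|e^{R_1|V|}$ has fourth moment $O(1)$. By Hölder's inequality, the second term in (18) is at most $g\,e^{-3\nu^2c^2/32+O(c)}$.

Since $3\nu^2/32>\nu$ for $\nu\ge12$, this proves (17).

**Step 4: Combining the bounds.** There are at most $K-1$ positive gaps. We can therefore choose $R\in\{20R_0,20^2R_0,\dots,20^KR_0\}$ so that no gap lies in $(R/20,R]$. Let $\mathcal B=\{j:\Delta_j>R\}$.

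Let $\lambda_j=\lambda(\Delta_j)$, where $\lambda$ is nondecreasing and $\lambda(0)=0$. On the event that $U$ or $D$ belongs to $\mathcal B$,

$$
\lambda_U-\lambda_D\ge\sum_{j\in\mathcal B}\lambda_j\bigl(\mathbf 1\{E_{1j},U=j\}-\mathbf 1\{E,D=j\}\bigr).
$$

This is immediate outside $E$ or when $D\in\mathcal B$. In the remaining case the left side is nonnegative, and the right side can be nonzero only if $E_{1U}$ holds. Then $D=1$ and both sides equal $\lambda_U$. The right side vanishes when neither output is in $\mathcal B$. Taking expectations gives

$$
\mathbb E\lambda_U-\mathbb E\lambda_D\ge\sum_{\Delta_i<\Delta_j\le R}(\lambda_j-\lambda_i)F_{ij}+\sum_{j\in\mathcal B}\lambda_j(G_j-H_j). \tag{19}
$$

Take $\lambda(x)=\mathbf 1\{x>0\}$ or $\lambda(x)=x$. If $j\in\mathcal B$ and $\Delta_i>\Delta_j/20$, then $i\in\mathcal B$ by the choice of $R$, and $\lambda_j\le20\lambda_i$. Summing (15) therefore gives

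$$
\sum_{j\in\mathcal B}\lambda_jH_j\le\frac{21}{100}\sum_{j\in\mathcal B}\lambda_jG_j .
$$

Both sums in (19) are thus nonnegative. For nonconstant $\mu$ we have $\lambda_K>0$. The first sum is then positive if $K\notin\mathcal B$, and the second is positive if $K\in\mathcal B$. This proves the first assertion.

If $K\ge64$ and $n\ge50$, (16) gives the same conclusion for every $\lambda$ with $\lambda_K>0$. Taking $\lambda(x)=\mathbf 1\{x\ge\mu_\star-\tau\}$ proves strict dominance. ∎

## D Proof of the Lower Bound

*Proof of Theorem 4.* Let $\sigma=1$. Add ignored observations if necessary, so that the design always takes exactly $T$. The laws of a finite observation array under different mean vectors are mutually absolutely continuous, so null events do not depend on $\mu$.

**Step 1: Constraints on the counts.** Fix an arm $j$ and a count vector $r$ with $\mathbb P_0(J=j,N=r)>0$. Restrict this event to a subevent of positive probability on which all observations are bounded. There, for fixed $y\in\mathbb R^K$, the likelihood ratio of $\Delta y$ to $0$ is

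$$
\exp\Bigl(\Delta\sum_iy_iY_{i,r_i}-\frac{\Delta^2}2\sum_ir_iy_i^2\Bigr).
$$

Hence, as $\Delta\to\infty$,

$$
\mathbb P_{\Delta y}(J=j)\ge\exp\Bigl(-\frac{\Delta^2}2\sum_ir_iy_i^2-O(\Delta)\Bigr). \tag{20}
$$

For $i\ne j$, take $y=e_i-(r_i/T)\mathbf 1$, where $e_i$ is the $i$-th unit vector. Uniform sampling errs with probability at most $Ke^{-n\Delta^2/4}$.

Next take $y=-e_j+(r_j/T)\mathbf 1$. Uniform sampling errs only if the sample mean of $j$ exceeds the average of the others. This has probability at most $e^{-n(K-1)\Delta^2/(2K)}$.

In both instances, $J=j$ is an error. Comparing with (20) gives

$$
\frac{r_i(T-r_i)}T\ge\frac n2\qquad\text{for every }i\in[K]. \tag{21}
$$

**Step 2: Part (a).** By (21), every $r_i$ exceeds $n/2$, so $T\ge K(\lfloor n/2\rfloor+1)$. Applying (21) to an arm with $r_i\le T/K$ gives $T(K-1)/K^2\ge n/2$.

**Step 3: Part (b).** If $T=Kn$ and either $n\le2$ or $K=2$, then (21) forces $r_i=n$ for all $i$. The output is thus a randomized function of the first $n$ observations of each arm. Consequently,

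$$
\sum_i\mathbb P_{e_i}(J=i)=\mathbb E_0\bigl[e^{Y_{J,n}-n/2}\bigr]\le\mathbb E_0\bigl[\max_ie^{Y_{i,n}-n/2}\bigr].
$$

Uniform sampling attains the right side. Matching it forces $J=\arg\max_iY_{i,n}$ almost surely.

**Step 4: Part (c).** Let $K=3$ and $T=3n$, and let $a,b$ be the two arms other than $j$, in either order. Take $y=e_a-e_j$. Arm $j$ is then the unique worst arm, and uniform sampling selects it with probability at most $e^{-n\Delta^2}$. Dominance and (20) give $r_a+r_j\ge2n$, so $r_b\le n$.

Thus any arm that receives an $(n+1)$-th observation is almost surely the output. The output is again determined by the first $n$ observations of each arm and the internal randomization. The argument of Step 3 applies. ∎

## E Proof of Admissibility for Certification

*Proof of Theorem 5.* Let $\sigma=1$ and run both designs on the same array. By continuity in $\mu$, the hypothesis also holds at $\mu=\Delta e_i$ for $\Delta>0$. At this instance, uniform sampling fails with probability at most

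$$
\mathbb P_{\Delta e_i}(Y_{i,n}<b)\le e^{b\Delta-n\Delta^2/2}.
$$

Changing measure to $\mathbb P_0$, we obtain

$$
\mathbb E_0\Bigl[\exp\Bigl(\Delta(Y_{i,N_i}-b)+\frac{(n-N_i)\Delta^2}2\Bigr);\ \mathrm{Succ}^c\Bigr]\le1 .
$$

Let $\Delta\to\infty$. By Fatou's lemma, $N_i\ge n$ almost surely on $\mathrm{Succ}^c$. This holds for every $i$, so the budget forces $N_i=n$ for all $i$ on that event. The same inequality then gives $Y_{i,n}\le b$ there.

Since $\mathbb P_0(Y_{i,n}=b)=0$, we conclude that $\mathrm{Succ}^{\mathrm U}\subseteq\mathrm{Succ}$ up to a null event. By mutual absolute continuity, $\mathrm{Succ}\setminus\mathrm{Succ}^{\mathrm U}$ has probability zero at every $\mu$ or positive probability at every $\mu$. ∎

**Application to HTG.** At budget $Kn$, the halving phase of HTG first samples each arm $\lfloor n/3\rfloor$ times and discards the lower half. A discarded arm is sampled again only if it has the largest posterior $Z$-score.

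For large $x$, consider the event that the first $Kn$ observations of arm $K$ are below $-x^2$ and those of every other arm lie in $[-x-1,-x]$. This event has positive probability. On it, no arm is certified, and arm $K$ always has the lowest score. HTG therefore fails with $N_K=\lfloor n/3\rfloor<n$. By Theorem 5, its success probability is strictly below that of uniform sampling on some instance with one positive arm and $K-1$ negative arms.
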